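# A Doubly Exponential Curse of Dimensionality in Learning McKean-Vlasov FBSDEs with Distribution-Dependent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep MV-FBSDE algorithm of Han, Hu and Long fits the mean-field interaction along the paths of one stage and uses the fit to drive the next stage. Its convergence theory excludes volatilities that depend on the distribution. We determine how small the training loss must be when this restriction is dropped. We consider decoupled equations on $\mathbb R^d$ with Lipschitz coefficients, bounded drift and interaction, a terminal condition free of the law, and covariance between $(\lambda/d)I$ and $(\Lambda/d)I$. The learned functions are bounded but have no prescribed Lipschitz constant, and all other steps are exact.

For any fixed $\lambda<\Lambda$, the largest loss that guarantees a fixed small error is $\exp(-S^{d+o(d)})$, where $S>1$ is Specht's ratio of $\Lambda/\lambda$. The lower bound comes from spurious cycles. In high dimensions, every driftless model whose interaction is a diagonal volatility has a periodic run with doubly exponentially small losses. Its marginal laws stay doubly exponentially close to those of a Brownian motion that does not depend on the interaction.

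**Keywords:** McKean-Vlasov FBSDE, fictitious play, distribution mismatch, lower bound, Krylov-Safonov estimate, homogenization.

## 1 Introduction

McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) describe the equilibria of mean-field games and the optimizers of mean-field control problems [3]. In high dimensions they are solved with neural networks [4, 9], usually without a reference solution. One then relies on estimates that bound the error by the observed training loss; see also [16].

We study such estimates for the system

$$
\begin{cases}
dX_t=b(t,X_t,m(t,X_t,\mathcal L(X_t)))\,dt+\sigma(t,X_t,m(t,X_t,\mathcal L(X_t)))\,dW_t, & X_0=\xi,\\
dY_t=-h(t,X_t,Y_t,Z_t,m(t,X_t,\mathcal L(X_t)))\,dt+Z_t\,dW_t, & Y_T=g(X_T),
\end{cases}\tag{1.1}
$$

in which the interaction $m$ enters the volatility.

The closest earlier work is that of Han, Hu and Long [10]. Their fictitious play replaces $m$ by a network of $(t,x)$ trained on the paths of the previous stage. When $\sigma$ is free of $m$ and the networks have a common Lipschitz constant, they bound the error by any power $\epsilon<1$ of the losses, with dimension-free constants [10, Theorem 3.9]. They restrict $\sigma$ because a network is trained under one law and used under another, and they compare these laws by Girsanov's theorem [10, Remark 2.2 and Lemma 3.8]. The algorithm itself does not enforce a Lipschitz bound. Its extension to common noise [11] allows a learned volatility, but the convergence analysis there again excludes one.

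We ask what the loss alone guarantees when the volatility is learned. Under Assumption 2.1, and with no common Lipschitz constant for the learned functions, the answer is governed by

$$
\bar a=\frac{\Lambda-\lambda}{\log(\Lambda/\lambda)},\qquad S=\frac{\bar a}{\lambda}\,e^{\lambda/\bar a-1}>1 .\tag{1.2}
$$

Our results are the following.

1. The error is bounded by a power of the losses, with exponent $S^{-d}/(Cd^C)$ and a dimension-free constant (Theorem 3.5).

2. For large $d$, every driftless model whose interaction is a diagonal volatility has a run of period two with losses at most $\exp(-S^{d-o(d)})$. Up to an error of the same size, its marginal laws are those of $\xi+\sqrt{\bar a/d}\,W$, whatever the interaction is. Longer cycles defeat training on several past stages (Theorem 4.3 and Remark 4.5).

3. The loss that guarantees a fixed small error is therefore $\exp(-S^{d+o(d)})$, and the best exponent in the error estimate is $S^{-d+o(d)}$ (Theorem 4.4).

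In a fixed dimension, a power-type comparison of occupation measures is classical [12, 8]. Our upper bound uses the contact-set method of Krylov and Tso [21], sliding paraboloids [19, 22], and the covering argument of [12], arranged so that only one exponential factor is lost. The dependence of related exponents on ellipticity and dimension is studied in [13, 15]. Laminates are a standard source of counterexamples [6] and have recently produced sharp ones for nondivergence equations [5, 14]. Those results concern one operator at a time.

Our main new ingredient is Lemma 4.1. It constructs several operators together and separates their invariant measures over exponentially many scales, without enlarging the ellipticity ratio. The doubly exponential bound in [1] is of a different kind: it counts iterations of fictitious play in finite games.

Section 2 describes the algorithm. Section 3 proves the error estimate, and Section 4 constructs the cycles and deduces sharpness. Section 5 concludes.

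**Notations.** The Brownian motion $W$ is $d$-dimensional, and $\xi\in L^2$ is independent of it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $|E|$ for the Lebesgue measure of a set, $\mathcal W_2$ for the Wasserstein distance, and $\mathbb T=\mathbb R/\mathbb Z$. The numbers $0<\lambda<\Lambda$, $T>0$, $L\ge1$ and $K\ge\sqrt\Lambda$ are fixed. Constants $C$ depend only on these, and $P_d$ denotes a quantity of the form $Cd^C$. Both may change from line to line.

## 2 Fictitious Play with a Learned Volatility

### 2.1 The Algorithm

**Assumption 2.1.**

(a) The functions $b,\sigma,h,g,m$ are $1/2$-Hölder in $t$ and Lipschitz in their other arguments, with constant $L$. Measures are compared in $\mathcal W_2$.

(b) $\|b\|\le K$, $\|m\|\le K$, and $(\lambda/d)I\le\sigma\sigma^{\mathrm T}\le(\Lambda/d)I$.

The factor $1/d$ keeps the Frobenius norm of $\sigma$ bounded, in line with [10, Assumption 3.4]. System (1.1) has a unique solution [3, Section 4.2].

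A function $\hat m(t,x)$ is *admissible* if $\|\hat m\|\le K$ and it is Lipschitz in $x$ and $1/2$-Hölder in $t$, with some finite constant. A *run* is a sequence $(\hat m^k)_{k\ge0}$ of admissible functions. Let $(X^k,Y^k,Z^k)$ solve the standard FBSDE obtained from (1.1) by replacing $m(t,x,\mathcal L(X_t))$ with $\hat m^k(t,x)$. Stage $k\ge1$ of the algorithm has three steps.

**Step 1.** Compute the laws $\mathcal L(X^{k-1}_t)$.

**Step 2.** Choose $\hat m^k$ so as to make the following loss small:

$$
\ell_k=\mathbb E\int_0^T\big\|\hat m^k(t,X^{k-1}_t)-m(t,X^{k-1}_t,\mathcal L(X_t^{k-1}))\big\|^2dt .
$$

**Step 3.** Solve for $(X^k,Y^k,Z^k)$.

We take Steps 1 and 3 to be exact, which isolates the effect of Step 2. The error is

$$
\mathcal E_k=\sup_{t\le T}\mathbb E\big[\|X_t-X_t^k\|^2+\|Y_t-Y^k_t\|^2\big]+\mathbb E\int_0^T\|Z_t-Z_t^k\|^2dt .
$$

**Remark 2.2.** Let $r_k$ be defined like $\ell_k$, with the same law $\mathcal L(X^{k-1}_t)$ but with both functions evaluated at $X^k_t$. The error is controlled by the $r_j$; see (3.5). If $\sigma$ is free of $m$, Girsanov's theorem and the Cauchy-Schwarz inequality give $r_k\le e^{Cd}\ell_k^{1/2}$ for every run. A singly exponentially small loss is then enough, so the second exponential is caused by the volatility.

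**Remark 2.3.** We keep $g$ free of the law because the marginals of uniformly elliptic diffusions at a fixed time cannot be compared using ellipticity alone [7].

### 2.2 Specht's Ratio

The constant $S$ is the best constant in the reverse arithmetic-geometric mean inequality [20]. For a symmetric matrix $a$ with spectrum in $[\lambda,\Lambda]$,

$$
(\operatorname{tr}a/d)^d\le S^d\det a .\tag{2.1}
$$

Indeed, on $[\lambda,\Lambda]$ the logarithm lies between its chord and the parallel tangent:

$$
\log\lambda+(x-\lambda)/\bar a\le\log x\le\log\bar a+(x-\bar a)/\bar a .
$$

The two lines differ by $\log S$. Apply the first bound to the eigenvalues and the second to their mean. The chord is exact at the endpoints, so

$$
\mathbb E\log(\bar a/\alpha)=\log S\quad\text{if }\alpha\in\{\lambda,\Lambda\}\text{ and }\mathbb E\alpha=\bar a .\tag{2.2}
$$

The upper bound rests on (2.1) and the lower bound on (2.2).

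## 3 Convergence Analysis

### 3.1 Comparison of Occupation Measures

In the next three lemmas, $dX_t=a^{1/2}(t,X_t)\,dW_t$ on $[0,1]$, where $a$ is smooth with bounded derivatives and has spectrum in $[\lambda,\Lambda]$. Put $\mathcal A=\partial_t+\frac12\operatorname{tr}(aD^2)$. For smooth compactly supported $\varphi$, the function

$$
u_\varphi(t,x)=\mathbb E_{t,x}\int_t^1\varphi(s,X_s)\,ds
$$

is smooth and satisfies $\mathcal Au_\varphi=-\varphi$. The first two lemmas are standard, and we prove them to keep track of the dimension.

**Lemma 3.1.** Let $O$ be an open ball or cube, and let $w$ be smooth on $[t_0,t_1]\times\overline O$. Let $\mathcal P$ be a measurable set of pairs $(c,y)\in\mathbb R\times\mathbb R^d$. Suppose that, for each pair, $w-c-y\cdot x$ is positive when $t=t_1$ or $x\in\partial O$, and is nonpositive somewhere. Then

$$
|\mathcal P|\le\int_{\mathcal C}\partial_tw\,\det D^2w,\qquad \mathcal C=\{\partial_tw\ge0,\ D^2w\ge0\}.
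$$

*Proof.* Take the last time at which $\min_x(w-c-y\cdot x)\le0$. It is less than $t_1$, and the minimum is zero and is attained in $O$. The minimum point belongs to $\mathcal C$ and is sent to $(c,y)$ by the map $(w-x\cdot\nabla w,\nabla w)$. This map has Jacobian $\partial_tw\det D^2w$, so the area formula gives the claim. ∎

**Lemma 3.2.** For $s,\varrho>0$ with $t+s\le1$,

$$
\mathbb P_{t,x}(\|X_{t+s}-y\|\le\varrho)\ge\exp\Big(-Cd^2\big[1+\log(1+s/\varrho^2)\big]-\frac{\|x-y\|^2}{\lambda s}\Big).
$$

*Proof.* Let $\alpha=\Lambda d/(2\lambda)$ and $G(v,z)=v^{-\alpha}e^{-\|z\|^2/(2\lambda v)}$. Differentiation gives $\partial_vG\le\frac12\operatorname{tr}(aD^2G)$. Set

$$
B=1+\frac{2\lambda s}{\varrho^2},\qquad D=\frac{\|x-y\|^2}{2\lambda s},\qquad U=\alpha^2+2+2\alpha\log B+2D,\qquad v_0=\frac{\varrho^2}{2\lambda U}.
$$

The process $G(v_0+s-v,X_{t+v}-y)$, $0\le v\le s$, is a submartingale. Since $\alpha\log U\le\alpha\sqrt U\le(U+\alpha^2)/2$,

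$$
\mathbb E_{t,x}\,e^{-\|X_{t+s}-y\|^2/(2\lambda v_0)}\ge(UB)^{-\alpha}e^{-D}\ge e^{1-U}.
$$

The left side is at most the required probability plus $e^{-U}$. So that probability is at least $e^{-U}$. ∎

A *cylinder of side $r$* is a set $Q=[s,s+r^2)\times(x_0+[0,r)^d)$. Define

$$
\beta=\frac1{4d},\qquad c_d=1+\frac{\Lambda d}2,\qquad\kappa=\frac{\beta^2}{8c_de^{2/\lambda}S^d}.
$$

We call $Q$ *full* for a set $\Gamma$ if $|\Gamma\cap Q|>(1-\kappa)|Q|$.

**Lemma 3.3.** Let $Q\subset[0,1]\times\mathbb R^d$ be full for an open set $\Gamma$. Let $0\le t\le s$ and $\Delta=s+r^2/2-t$, and let $D$ be the supremum of the distances from $x$ to the points of the spatial cube of $Q$. Then

$$
\mathbb E_{t,x}\int_t^1\mathbf 1_{\Gamma\cap Q}(v,X_v)\,dv\ge r^2\exp\Big(-P_d\big[1+\log(2\Delta/r^2)\big]-\frac{D^2}{\lambda\Delta}\Big).
$$

*Proof.* Rescale so that $Q=[0,1)^{1+d}$. Choose a smooth $\varphi$ with values in $[0,1]$ and compact support in $\Gamma\cap\operatorname{int}Q$, such that $|Q\setminus\{\varphi=1\}|<\kappa$. On $[\frac12,1]\times[0,1]^d$ let

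$$
w=2c_du_\varphi+\tfrac12\|x\|^2+t-\tfrac12,\qquad\text{so that}\qquad\mathcal Aw=1+\tfrac12\operatorname{tr}a-2c_d\varphi .
$$

On $\mathcal C$ we have $\mathcal Aw\ge0$, hence $\varphi\le\frac12$. Thus $|\mathcal C|<\kappa$. On $\mathcal C$ we also have $\partial_tw\le c_d$ and, by (2.1),

$$
\det D^2w\le\frac{(\operatorname{tr}(aD^2w)/d)^d}{\det a}\le\frac{((2+\operatorname{tr}a)/d)^d}{\det a}\le e^{2/\lambda}S^d .
$$

The integral in Lemma 3.1 is therefore less than $\beta^2/8$.

We claim that $2c_du_\varphi(\frac12,\cdot)\ge\beta^2/8$ on some closed ball of radius $\beta/2$ centered in $[\beta,1-\beta]^d$. Suppose not. For $y\in[\beta,1-\beta]^d$ and $c'\in[\beta^2/4,\beta^2/2)$, put $c=c'-\|y\|^2/2$. Then

$$
w-c-y\cdot x=2c_du_\varphi+\tfrac12\|x-y\|^2+t-\tfrac12-c' .
$$

This is positive at $t=1$ and on the lateral boundary. By supposition it is negative at some point $(\frac12,x)$ with $\|x-y\|\le\beta/2$. These pairs $(c,y)$ have measure $(1-2\beta)^d\beta^2/4\ge\beta^2/8$, which contradicts Lemma 3.1.

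Now undo the scaling. From a ball of radius $r/(8d)$ at time $s+r^2/2$, the expected time spent in $\Gamma\cap Q$ is at least $r^2/P_d$. Lemma 3.2 and the Markov property finish the proof. ∎

The next statement takes the place of the Girsanov lemma of [10].

**Proposition 3.4.** Under Assumption 2.1, let $X,X'$ be the forward processes of two admissible functions. For every continuous $f:[0,T]\times\mathbb R^d\to[0,1]$,

$$
\mathbb E\int_0^Tf(t,X_t)\,dt\le C\Big(\mathbb E\int_0^Tf(t,X'_t)\,dt\Big)^{\gamma_d},\qquad\gamma_d=\frac1{Cd^CS^d}.
$$

*Proof.* **Reductions.** Replace $X_t$ by $\sqrt{d/T}X_{Tt}$, and do the same for $X'$. The horizon is now $1$, the covariances have spectrum in $[\lambda,\Lambda]$, and the drifts are bounded by $K\sqrt{Td}$. By conditioning on $\xi$ and Jensen's inequality, we may start both processes at $0$. Let $\mu,\mu'$ be their occupation measures on $[0,1]\times\mathbb R^d$. It suffices to prove, for zero drifts, that

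$$
\mu'(f)\ge(\mu(f)/4)^{P_dS^d}.\tag{3.1}
$$

Indeed, the Girsanov densities that add or remove a drift have second moments at most $e^{Cd}$. Two applications of the Cauchy-Schwarz inequality then turn (3.1) into $\mu(f)\le e^{Cd}\mu'(f)^{1/(P_dS^d)}$ for the original processes. Taking $d$-th roots and using $\mu(f)\le\mu(f)^{1/d}$ gives the proposition. By mollification we may also assume that the covariances are smooth with bounded derivatives.

Let $v=\mu(f)>0$, $V=\log(4/v)>1$, $t_0=v/4$ and $R^2=4\Lambda(d+V)$. Integrating $\mathbb Ee^{y\cdot X_t}\le e^{\Lambda t\|y\|^2/2}$ against a Gaussian in $y$ gives $\mathbb Ee^{\|X_t\|^2/(4\Lambda t)}\le2^{d/2}$. Hence $\mathbb P(\|X_t\|\ge R\sqrt t)\le v/4$. The open set

$$
\Gamma_0=\{(t,x):\ t_0<t<1,\ \|x\|<R\sqrt t,\ f(t,x)>v/4\}
$$

therefore satisfies $\mu(\Gamma_0)\ge v/4$.

**The volume of $\Gamma_0$.** Choose a smooth $\varphi$ with values in $[0,1]$, compact support in $\Gamma_0$, and $\mu(\varphi)\ge v/8$. Define $u_\varphi$ using $X$, and let $u^*=\sup u_\varphi\ge v/8$. By Doob's inequality and the strong Markov property, $u_\varphi\le u^*\Lambda d/R^2\le u^*/4$ for $\|x\|\ge2R$.

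Apply Lemma 3.1 to $w=-u_\varphi$ on $[0,1]\times\{\|x\|\le2R\}$, with $-3u^*/4<c<-u^*/2$ and $\|y\|<u^*/(8R)$. Since $\mathcal Aw=\varphi$, the integrand on $\mathcal C$ is at most $(2/\lambda)^d\mathbf 1_{\Gamma_0}$. Thus

$$
|\Gamma_0|\ge\Big(\frac\lambda2\Big)^d\,\frac{u^*}4\Big(\frac{u^*}{8R\sqrt d}\Big)^d\ge e^{-P_dV}.\tag{3.2}
$$

**Enlarging $\Gamma_0$.** Let $H=\lceil2/\kappa\rceil$, and let $N$ be the least positive integer with $e^{N\kappa/2}|\Gamma_0|>(2R+2)^d$. By (3.2), $N\le P_dS^dV$. Let $r_0$ be the largest power of $2$ with $16(H+1)N^2d\,r_0^2\le t_0$. Then $\log(1/r_0)\le P_dV$.

We use the dyadic cylinders, whose sides $r$ are powers of $2$ and whose corners lie in $r^2\mathbb Z\times r\mathbb Z^d$. Given an open set $\Gamma_j$, we stop if some dyadic cylinder of side $r_0$ is full for it. Otherwise no larger one is full either. The maximal full cylinders are then disjoint, cover $\Gamma_j$, and have sides less than $r_0$.

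For a maximal full cylinder $Q$ of side $r$, write its parent as $\tilde Q=[s,s+4r^2)\times O$. Put

$$
Q^*=(s-4Hr^2,s)\times\operatorname{int}O,\qquad\Gamma_{j+1}=\bigcup_QQ^* .
$$

Each point of $\Gamma_{j+1}$ precedes some point of $\Gamma_j$ by at most $4(H+1)r_0^2$ in time and lies within $2\sqrt d\,r_0$ of it in space. So, for $j\le N$, each $(t,x)\in\Gamma_j$ admits $(t',x')\in\Gamma_0$ with

$$
0\le t'-t\le t_0/4,\qquad\|x-x'\|\le\sqrt{t_0}/2 .\tag{3.3}
$$

In particular $\Gamma_j\subset(0,1)\times\{\|x\|<R+1\}$. For $j<N$ we claim that

$$
|\Gamma_{j+1}|\ge e^{\kappa/2}|\Gamma_j|,\qquad\mu'(\Gamma_{j+1})\le e^{P_d}\mu'(\Gamma_j).\tag{3.4}
$$

The maximal parents are disjoint and not full, so $|\Gamma_j|\le(1-\kappa)|\bigcup\tilde Q|$. Fix $x$ outside the boundaries of the dyadic cubes, and let $(t_1,t_2)$ be a component of the time section of $\Gamma_{j+1}$ at $x$. The parents that contribute to this component have time intervals inside $(t_1,t_2+(t_2-t_1)/H)$. Hence $|\bigcup\tilde Q|\le(1+1/H)|\Gamma_{j+1}|$, and the first inequality follows.

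For the second, apply Lemma 3.3 to $X'$ from a point of $Q^*$. There $r^2/2\le\Delta\le4(H+1)r^2$ and $D^2\le4dr^2$, while $\log H\le Cd$. The Markov property gives

$$
\mu'(\Gamma_j\cap Q)\ge r^2e^{-P_d}\,\mathbb P((t,X'_t)\in Q^*)\quad\text{for every }t .
$$

Integrating over the time interval of $Q^*$ gives $\mu'(Q^*)\le4He^{P_d}\mu'(\Gamma_j\cap Q)$. Summing over $Q$ proves (3.4).

**The last step.** By (3.4) and the choice of $N$, the procedure stops at some $j<N$. Take a point of $\Gamma_j$ in the full cylinder of side $r_0$, and let $t'$ be as in (3.3). The cylinder starts no earlier than $t'/2$, and its spatial points have norm at most $(R+1)\sqrt{t'}$. Lemma 3.3, applied from $(0,0)$, gives $\mu'(\Gamma_j)\ge e^{-P_dV}$. Therefore

$$
\mu'(f)\ge\tfrac v4\,\mu'(\Gamma_0)\ge e^{-V-NP_d-P_dV}\ge e^{-P_dS^dV},
$$

which is (3.1). ∎

### 3.2 The Error Estimate

**Theorem 3.5.** Under Assumption 2.1, every run satisfies

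$$
\mathcal E_k\le C\Big(2^{-k}+\sum_{j=1}^k2^{j-k}\,\ell_j^{\gamma_d}\Big),\qquad\gamma_d=\frac1{Cd^CS^d}.
$$

*Proof.* We begin with a Picard argument as in [10, Theorem 3.7]. Let $e_k(t)=\mathbb E\|X_t-X^k_t\|^2$. Inserting $m(s,X^k_s,\mathcal L(X_s^{k-1}))$ and using only the Lipschitz constant of $m$, we get

$$
\int_0^t\mathbb E\|\hat m^k(s,X^k_s)-m(s,X_s,\mathcal L(X_s))\|^2ds\le2r_k+C\int_0^t(e_k+e_{k-1})\,ds .
$$

Itô's isometry and Gronwall's lemma give $e_k(t)\le C_1r_k+C_1\int_0^te_{k-1}$, with $C_1\le C$. So $\bar e_k=\sup_te^{-2C_1t}e_k(t)$ satisfies $\bar e_k\le C_1r_k+\frac12\bar e_{k-1}$. Also $\bar e_0\le C$, because $b$ and $\sigma$ are bounded.

The stability estimate for Lipschitz BSDEs [23, Theorem 4.2.3] bounds the $(Y,Z)$ error by the mean square differences of the terminal values and of the drivers. These are at most $C(r_k+\bar e_k+\bar e_{k-1})$. Hence

$$
\mathcal E_k\le C\Big(2^{-k}+\sum_{j=1}^k2^{j-k}r_j\Big).\tag{3.5}
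$$

Finally, apply Proposition 3.4 to $X^j$ and $X^{j-1}$ with $f=\|\hat m^j-m(\cdot,\cdot,\mathcal L(X^{j-1}_\cdot))\|^2/(4K^2)$. This gives $r_j\le C\ell_j^{\gamma_d}$. ∎

## 4 Spurious Cycles

Let $\Pi$ be the projection onto the box $\mathcal B=[\sqrt{\lambda/d},\sqrt{\Lambda/d}]^d$. A *diagonal model* is a system (1.1) satisfying Assumption 2.1 in which $b=0$, $\sigma(t,x,m)=\operatorname{diag}(\Pi m)$, and the interaction takes values in $\mathcal B$.

A periodic diffusion with generator $\frac12\sum_ia_i\partial_i^2$ has invariant density proportional to $\rho$ when $\sum_i\partial_i^2(\rho a_i)=0$. We construct $M$ such diffusions whose invariant densities barely overlap. Each can then have the wrong volatility where its own paths go, and nearly the right one where the paths of the others go.

Fix $\eta\in(0,1)$ and an integer $M$, and write

$$
N_d=S^{(1-\eta)d},\qquad2\le M\le N_d,\qquad R=\lceil3N_d/M\rceil,\qquad\tau=2^{-R}.
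$$

Below, "$d$ large" means $d\ge d_0(\lambda,\Lambda,\eta)$.

### 4.1 A Finite Martingale

We first work on a finite probability space. Each time step will become a spatial scale, and $A_i$ will become $\rho a_i$.

**Lemma 4.1.** For $d$ large, there are finitely many i.i.d. two-valued variables $\alpha^s_i$, where $1\le s\le s_*$ and $1\le i\le d$, and martingales

$$
(\rho^j_s,A^j_{s,1},\dots,A^j_{s,d})\in(0,\infty)\times\mathbb R^d,\qquad1\le j\le M,
$$

in the filtration of the vectors $\alpha^s$. They start at $(1,\bar a,\dots,\bar a)$ and have the following properties, where $\rho^j,A^j_i$ denote the terminal values.

(i) The increment $A^j_{s,i}-A^j_{s-1,i}$ does not depend on $\alpha^s_i$.

(ii) $\lambda\rho^j<A^j_i<\Lambda\rho^j$ at every outcome.

(iii) $\mathbb E\big[\rho^{j'}\sqrt{\rho^j}\big]\le\tau$ whenever $j\ne j'$.

*Proof.* **Parameters.** Take $\lambda<\lambda'<\bar a<\Lambda'<\Lambda$, and let $\mathsf Q$ be the law on $\{\lambda',\Lambda'\}$ with mean $\bar a$. By (2.2) and continuity, we can choose $\lambda',\Lambda'$, a number $H_0<\mathbb E_{\mathsf Q}\log(\bar a/\alpha)$ and an integer $B\ge2$ such that

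$$
H_0\,\frac{B-1}{B+1}>(1-\eta)\log S .
$$

Give each $\alpha_i^s$ the law $(\alpha/\bar a)\,\mathsf Q(d\alpha)$, so that $\mathbb E[\bar a/\alpha_i^s]=1$.

Fix $B+1$ disjoint blocks of coordinates, each of size $n=\lfloor d/(B+1)\rfloor$. For a block $I$ and one vector $\alpha=\alpha^s$, put

$$
p=\prod_{i\in I}\frac{\bar a}{\alpha_i},\qquad G=\{p\ge e^{nH_0}\},\qquad\theta=\mathbb E[p\mathbf 1_G],\qquad\varepsilon=e^{-(B-1)nH_0}.
$$

Then $\mathbb Ep=1$ and $\mathbb P(G)\le e^{-nH_0}$. As $d\to\infty$,

$$
\theta\to1,\qquad\mathbb E\sqrt p\to0,\qquad N_d\,\varepsilon\to0 .\tag{4.1}
$$

The first limit is the law of large numbers under $\mathsf Q$. The second follows from $\mathbb E\sqrt{\bar a/\alpha_i}<1$, and the third from the choice of $B$.

**The rules.** We call the indices $j$ players and write $A^j_i=\rho^j(\bar a+D^j_i)$. Initially $\rho^j=1$ and $D^j=0$. The players take turns in cyclic order for $R+1$ rounds, so there are at most $5N_d$ turns. Each turn has $B$ steps.

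At most one player is the *leader*, and initially there is none. Between turns we maintain the property that, for every player $j$ other than the leader, $D^j$ vanishes outside a single block.

In the leader's turn nothing changes. In the turn of any other player $j$, list $B$ blocks $I_1,\dots,I_B$ on which $D^j=0$. Let $p_b,G_b$ be formed from the block $I_b$ of the fresh vector $\alpha$ drawn at step $b$. Only player $j$ and the leader are updated.

*Player $j$.* At step $b$, provided that $G_1,\dots,G_{b-1}$ have all occurred, set

$$
\rho^j\leftarrow\rho^jp_b,\qquad
D^j_i\leftarrow\begin{cases}\alpha_i-\bar a,&i\in I_b,\\ D_i^j\,\mathbf 1_{G_b}/\theta,&i\notin I_b.\end{cases}
$$

After the first failure, player $j$ is unchanged for the rest of the turn.

*The leader.* Its density $\rho$ is unchanged. For each coordinate $i$, let $E_i$ be the intersection of those $G_b$ with $i\notin I_b$. Then $\mathbb P(E_i)\le\varepsilon$. After step $b$, the leader's $D_i$ equals its value at the start of the turn multiplied by

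$$
\mathbb P(E_i^c\mid\text{steps }1,\dots,b)\big/\mathbb P(E_i^c).
$$

All these probabilities are conditional on the earlier turns.

If every $G_b$ occurs, the old leader ends with $D=0$ and $j$ becomes the leader. Otherwise the leader is unchanged, and $D^j$ vanishes outside the block of the first failure. In both cases the required property is preserved.

**The martingale property and (i).** Consider an update of player $j$. For $i\in I_b$, the old value of $A_i^j$ is $\rho^j\bar a$, and the new one is

$$
\rho^jp_b\,\alpha_i=\rho^j\bar a\prod_{i'\in I_b\setminus\{i\}}\frac{\bar a}{\alpha_{i'}}.
$$

It has the correct conditional mean and does not involve $\alpha_i$. For $i\notin I_b$, the new value $\rho^jp_b(\bar a+D_i^j\mathbf 1_{G_b}/\theta)$ also has the correct mean, and the only fresh variables it involves are those in $I_b$.

The leader's multiplier is a martingale. At step $b$ it does not move if $i\in I_b$. Otherwise it uses only the fresh variables in $I_b$, which do not include $\alpha_i$.

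**Proof of (ii).** A nonzero $D_i^j$ is created with the value $\lambda'-\bar a$ or $\Lambda'-\bar a$. It survives a turn in which it is multiplied by $1/\theta$ only if that turn makes $j$ the leader. While $j$ leads, it grows by a factor of at most $(1-\varepsilon)^{-1}$ per turn. It is erased when $j$ loses the lead. Hence every terminal $D^j_i$ equals $t(\lambda'-\bar a)$ or $t(\Lambda'-\bar a)$, with

$$
0\le t\le\theta^{-B}(1-\varepsilon)^{-5N_d}.
$$

By (4.1) this bound tends to $1$, which proves (ii) for $d$ large.

**Proof of (iii).** At most one density changes at each step, so $U=\rho^{j'}\sqrt{\rho^j}$ is a supermartingale. Consider a window that starts with a turn of $j'$ and ends with the next turn of $j$.

If $j$ is not the leader at its turn, its first step contributes the factor $\mathbb E\sqrt p$. If $j$ is the leader at its turn, then it has led throughout the window, because a player can gain the lead only in its own turn. In that case $j'$ played and failed. Weighted by the change in $\rho^{j'}$, failure has probability $1-\theta^B$. Thus, for $d$ large,

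$$
\mathbb E[U_{\rm end}\mid\text{start}]\le\big(\mathbb E\sqrt p+1-\theta^B\big)U_{\rm start}\le\tfrac12U_{\rm start}.
$$

There are at least $R$ disjoint windows, and (iii) follows. ∎

### 4.2 Periodic Coefficients

**Lemma 4.2.** For $d$ large, there are smooth positive functions $\rho^j,A^j_i$ on $\mathbb T^d$ such that

$$
\sum_i\partial_i^2A_i^j=0,\qquad\lambda\rho^j<A^j_i<\Lambda\rho^j,
$$

$$
\Big|\int\rho^j-1\Big|\le\tau,\qquad\Big|\int A_i^j-\bar a\Big|\le\tau,\qquad\int\rho^{j'}\sqrt{\rho^j}\le2\tau\quad(j\ne j').
$$

*Proof.* Extend each function in Lemma 4.1 to $[\lambda',\Lambda']^{s_*d}$ so that it is affine in each variable separately. The new values are convex combinations of the old ones, so (ii) holds with a uniform positive margin.

Let $\zeta:\mathbb T\to[\lambda',\Lambda']$ be smooth, have mean $\mathbb E\alpha_i^s$, and take values in $\{\lambda',\Lambda'\}$ outside a set of small measure. Substitute $\alpha^s_i=\zeta(y^s_i)$. This gives smooth functions of $(y^1,\dots,y^{s_*})\in(\mathbb T^d)^{s_*}$. The $s$-th increment of $A^j_i$ depends only on $y^1,\dots,y^s$, has mean zero in $y^s$, and does not depend on $y_i^s$. If the exceptional set is small enough, the integrals of $\rho^j$, $A_i^j$ and $\rho^{j'}\sqrt{\rho^j}$ are within $\tau/3$ of the corresponding expectations.

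Now put $y^s=k_sx$, choosing the integers $k_1,k_2,\dots$ in that order. For continuous $F$ on $\mathbb T^d\times\mathbb T^d$, we have $\int F(x,kx)\,dx\to\iint F(x,y)\,dx\,dy$ as $k\to\infty$. At step $s$ we apply this to the finitely many integrands above, with the later variables integrated out. If each $k_s$ is large enough, their integrals change by at most $\tau/3$ in total.

It remains to obtain the differential equation. With $k_1,\dots,k_{s-1}$ fixed, write the $s$-th increment of $A^j_i$ as $F_i(x,y^s)$. Since $\partial_{y_i}F_i=0$,

$$
\sum_i\partial_i^2\big[F_i(x,kx)\big]=\sum_i(\partial_{x_i}^2F_i)(x,kx).
$$

The left side has integral zero. The right side is bounded uniformly in $k$, and it tends weakly to zero because $F_i$ has mean zero in $y$. Write this function as $\Delta\psi^j_s$, where $\psi^j_s$ has mean zero. The Green function of the torus is integrable, so $\psi^j_s\to0$ uniformly as $k\to\infty$.

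We can therefore also choose the $k_s$ so that $\sum_s\|\psi_s^j\|_\infty$ is smaller than both $\tau/3$ and the margin in (ii). Subtracting $\sum_s\psi^j_s$ from every $A_i^j$ completes the construction. ∎

### 4.3 The Lower Bound

Let $\bar X_t=\xi+\sqrt{\bar a/d}\,W_t$.

**Theorem 4.3.** Let $\eta\in(0,1)$, let $d$ be large, let $2\le M\le S^{(1-\eta)d}$, and put

$$
\delta=\exp\big(-S^{(1-\eta)d}/M\big).
$$

For every diagonal model there are admissible functions $\hat m^{(1)},\dots,\hat m^{(M)}$ whose forward processes satisfy

$$
\sup_{t\le T}\mathcal W_2^2\big(\mathcal L(X_t^{(j)}),\mathcal L(\bar X_t)\big)\le C\delta,\tag{4.2}
$$

$$
\mathbb E\int_0^T\big\|\hat m^{(j)}(t,X^{(j')}_t)-m(t,X_t^{(j')},\nu_t)\big\|^2dt\le C\delta\qquad(j\ne j').\tag{4.3}
$$

Here $\nu_t$ is any fixed convex combination of $\mathcal L(X^{(1)}_t),\dots,\mathcal L(X^{(M)}_t)$. The functions $\hat m^{(j)}$ can be taken to be smooth, or to be ReLU networks. In particular, the run that cycles through them has $\ell_k\le C\delta$ for all $k$.

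*Proof.* **The functions.** Let $\bar m(t,x)=m(t,x,\mathcal L(\bar X_t))$, which is uniformly continuous. Choose a smooth $c:[0,\infty)\times\mathbb R^d\to[\lambda,\Lambda]^d$ with bounded derivatives such that $\|\sqrt{c/d}-\bar m\|^2\le\tau$ for $t\le T$. Square roots of vectors are taken coordinatewise. With the functions of Lemma 4.2, define

$$
a^j_i(c,y)=\frac{A_i^j(y)+\tau c_i}{\rho^j(y)+\tau}\in[\lambda,\Lambda],\qquad
\hat m^{(j)}(t,x)=\sqrt{a^j(c(t,x),x/r)/d},
$$

where $r>0$ will be chosen last. For every frozen value of $c$, the operator $\frac12\sum_ia_i^j(c,y)\partial_{y_i}^2$ has the same invariant probability $\pi^j$, with density proportional to $\rho^j+\tau$. The normalizing constant $\int(\rho^j+\tau)$ is at least $1$.

**Averaging.** We use the corrector argument of periodic homogenization [2]. For smooth $F(c,y)$, let $\bar F(c)=\int F(c,y)\,\pi^j(dy)$. By the Fredholm alternative there is $\chi(c,y)$, smooth in both variables, with $\frac12\sum_ia^j_i\partial^2_{y_i}\chi=F-\bar F$.

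The function $d\,r^2\chi(c(t,x),x/r)$ is $O(r^2)$ and has gradient $O(r)$. The space-time generator of $X^{(j)}$ maps it to $F-\bar F+O(r)$. Itô's formula therefore gives

$$
\int_0^t\Big[F\big(c(s,X_s^{(j)}),X^{(j)}_s/r\big)-\bar F\big(c(s,X^{(j)}_s)\big)\Big]ds\longrightarrow0\quad\text{in }L^2\text{ as }r\to0,\tag{4.4}
$$

uniformly in $t\le T$ and in the starting point.

**The laws.** By Lemma 4.2, $|\int a^j_i(c,y)\,\pi^j(dy)-\bar a|\le C\tau$. Taking $F=a^j_i$ in (4.4), we find for small $r$ that

$$
\sum_i\mathbb E\big|\langle X^{(j)}_i\rangle_t-\bar at/d\big|\le C\tau .\tag{4.5}
$$

Condition on $\xi$. The coordinates of $X^{(j)}-\xi$ are orthogonal continuous martingales whose quadratic variations tend to infinity. By Knight's theorem [17, Theorem V.1.9], they equal $\beta_i(\langle X_i^{(j)}\rangle_t)$ for independent Brownian motions $\beta_i$. By optional stopping,

$$
\mathbb E\big|\beta_i(\langle X^{(j)}_i\rangle_t)-\beta_i(\bar at/d)\big|^2=\mathbb E\big|\langle X_i^{(j)}\rangle_t-\bar at/d\big| .
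$$

This coupling and (4.5) bound the left side of (4.2) by $C\tau$.

**The losses.** Since $(\sqrt u-\sqrt v)^2\le|u-v|$,

$$
\big\|\sqrt{a^j/d}-\sqrt{c/d}\big\|^2\le\frac1d\sum_i|a_i^j-c_i|\le\frac{\Lambda\rho^j}{\rho^j+\tau}.
$$

Moreover $\rho^j/(\rho^j+\tau)\le\min\{1,\sqrt{\rho^j/\tau}\}$. For $j\ne j'$ it follows that

$$
\int\frac{\rho^j}{\rho^j+\tau}\,d\pi^{j'}\le\tau^{-1/2}\int\rho^{j'}\sqrt{\rho^j}+\tau\le3\sqrt\tau .
$$

Apply (4.4) to $X^{(j')}$ with $F=\rho^j/(\rho^j+\tau)$. For small $r$ we obtain

$$
\mathbb E\int_0^T\|\hat m^{(j)}-\bar m\|^2(t,X_t^{(j')})\,dt\le C\sqrt\tau .\tag{4.6}
$$

By convexity of $\mathcal W_2^2$, we have $\|\bar m(t,x)-m(t,x,\nu_t)\|^2\le C\tau$. Since $\sqrt\tau=2^{-R/2}\le\delta$, both (4.2) and (4.3) follow.

**Networks.** Approximate each $\hat m^{(j)}$ locally uniformly by ReLU networks, and compose these with $\Pi$, which is itself a ReLU network. The resulting forward processes have bounded second moments, and the limiting coefficient is Lipschitz. By Gronwall's lemma they converge to $X^{(j)}$ in $L^2$, uniformly in time. Hence (4.2) and (4.6), and with them (4.3), hold for a sufficiently good approximation. ∎

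We can now combine the two bounds. Let $\delta_d(\alpha)$ be the infimum of $\sup_{k\ge1}\ell_k$ over all systems on $\mathbb R^d$ satisfying Assumption 2.1 and all runs with $\limsup_k\mathcal E_k\ge\alpha$. This is the threshold below which a uniform bound on the losses guarantees an eventual error less than $\alpha$.

**Theorem 4.4.** For $0<\alpha<T(\sqrt{\bar a}-\sqrt\lambda)^2$,

$$
\lim_{d\to\infty}\frac1d\log\log\frac1{\delta_d(\alpha)}=\log S .
$$

Moreover, suppose that $\limsup_k\mathcal E_k\le C'(\sup_k\ell_k)^{\epsilon_d}$ for all such systems and all runs, with $\epsilon_d>0$ and $C'$ independent of $d$. Then $\epsilon_d\le S^{-d+o(d)}$.

*Proof.* Theorem 3.5 gives $\alpha\le C\delta_d(\alpha)^{\gamma_d}$, that is, $\log(1/\delta_d(\alpha))\le P_dS^d\log(C/\alpha)$.

For the reverse bound, take the diagonal model with $\xi=0$, $m\equiv\sqrt{\lambda/d}\,(1,\dots,1)$, $h=0$ and $g(x)=\|x\|$. Its forward solution is $X=\sqrt{\lambda/d}\,W$, and

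$$
\mathcal W_2^2(\mathcal L(X_T),\mathcal L(\bar X_T))=T(\sqrt{\bar a}-\sqrt\lambda)^2 .
$$

Apply Theorem 4.3 with $M=2$. For all sufficiently large $d$, the resulting run has $\mathcal E_k\ge\alpha$ and $\ell_k\le C\exp(-S^{(1-\eta)d}/2)$ at every stage. Since $\eta$ is arbitrary, both assertions follow. ∎

The value of the backward equation is also wrong in this example. By (4.2), $Y_0^k/Y_0\to\sqrt{\bar a/\lambda}$ as $d\to\infty$, uniformly in $k$. If the volatility may vary by a factor of two, so that $\Lambda=4\lambda$, then $S\approx1.26$ and the limiting relative error is about $47\%$. Comparing the marginal laws of successive stages in $\mathcal W_2$ would not reveal the failure, since (4.2) makes them doubly exponentially close.

**Remark 4.5.** A common response to distribution mismatch is to train on data from earlier stages as well [18]. Suppose that stage $k$ uses a mixture of the paths and laws of the last $M-1$ stages. By (4.3), the run of period $M$ still has losses at most $C\delta$. A memory of $e^{o(d)}$ stages therefore leaves the lower bound unchanged. If the whole history is used, take $M=\lfloor N_d^{1/2}\rfloor$. Then (4.2) holds at stages $0,\dots,M-1$, and all losses incurred up to then are at most $C\exp(-N_d^{1/2})$.

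## 5 Conclusion

Under Assumption 2.1, and without a common Lipschitz bound on the learned functions, the loss of Step 2 still controls the error when the volatility is learned. In the worst case, however, it must be as small as $\exp(-S^{d+o(d)})$. The Girsanov step of [10] thus has no dimension-free replacement based on ellipticity alone, however close the fixed ratio $\Lambda/\lambda$ is to one.

The result is asymptotic in $d$ and concerns what a small loss can certify. We do not bound the size or the Lipschitz constants of the networks in the cycle, and we do not claim that gradient descent finds them. The result is compatible with estimates whose constants depend on an enforced Lipschitz bound, as those of [10] do. Inequality (3.5) gives a practical safeguard: the regression residual, evaluated on the new paths $X^k$, controls the error with constants independent of the dimension.
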